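# Regularizing or Learning External Uncertainty in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When each episode is played in its own hidden transition model, Wasserstein distributional robustness protects a policy by subtracting a regularizer from its nominal value. We ask whether data can make this penalty unnecessary. We consider finite Markov Decision Processes (MDPs) with effective horizon $H=1/(1-\gamma)$, one trajectory per model, and arbitrary dependence between the transitions at different states.

The answer depends on how the distance between models is measured. For a total variation radius $\alpha\ll 1/H$, we construct MDPs with $(H/\alpha)^{O(\log H)}$ states in which improving on the regularizer $\gamma\alpha H^2$ by any fixed fraction takes $2^{\Omega(H)}$ episodes. This holds for off-policy certificates and, with the regularizer doubled, for policy optimization.

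In contrast, suppose that the transition probabilities of any two models agree within a factor $1+\alpha\le2$. Then $\exp(\tilde O(1+\alpha^2H))$ episodes suffice to certify all history-dependent policies to a prescribed accuracy. This needs neither a nominal model nor a bound on the number of models, and the exponent is optimal up to logarithmic factors. Our bounds count episodes and do not concern computation.

## 1. Introduction

An MDP describes one environment, but the episodes available to a reinforcement learning (RL) agent often come from many. Each patient or customer has their own transition model, which stays fixed during the interaction and is never observed. A policy is judged by its average value on new members of the population. Following Derman and Mannor (2020), we call variation of the model *external uncertainty*, as opposed to the *internal* randomness of transitions within one model.

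In supervised learning, distributional robustness acts as a regularizer whose size can shrink as the sample grows (Kuhn et al., 2019). Derman and Mannor carry the connection over to MDPs. They bound the worst-case value over a Wasserstein ball of radius $\alpha$ from below by an empirical value minus a multiple of $\gamma\alpha/(1-\gamma)^2$. They leave open how tight this is and how it behaves with increasing sample size.

Behind these questions lies a basic one. *Must external uncertainty be paid for with a regularizer, or can it be learned?* The heterogeneity of a population does not decrease as more of it is sampled. Moreover, an episode shows only one path through its model, and the model influences which path is shown.

We answer the question for two standard ways of comparing models. Sec. 2 describes the setting. Sec. 3 treats total variation. Thm. 3.1 shows that, on MDPs of quasi-polynomial size and for $\alpha\ll1/H$, the regularizer cannot be improved without exponentially many episodes. This includes its leading constant. Sec. 4 treats bounded likelihood ratios. Thm. 4.1 shows that experiments with few policy switches determine the performance of every policy. Thm. 4.2 turns this into a finite-sample guarantee, which is quasi-polynomial when $\alpha^2H$ is polylogarithmic. Thm. 4.3 shows that $\alpha^2H$ is the right parameter. The proofs are in the Appendix.

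**Related Work.** Our data model is a latent MDP with an unrestricted number $M$ of contexts. Kwon et al. (2021) prove a lower bound exponential in $M$, and Tian et al. (2021) prove one exponential in the horizon for dynamics that change between episodes. Their models are far apart, whereas those of Thm. 3.1 can be arbitrarily close.

The closest upper bound is due to Kwon et al. (2024), who learn latent MDPs at a cost exponential in $M$. We take from them the idea of exploring with policies that switch at a few checkpoints. They need a number of checkpoints proportional to $M$, while ours does not depend on $M$. Other guarantees assume well-separated contexts (Chen et al., 2024), or access to the training models and a low-dimensional task distribution (Rimon et al., 2022).

Corruption-robust RL allows models close to a nominal one, but its regret bounds contain a term at least proportional to the total perturbation (Lykouris et al., 2021; Jin et al., 2023). Under persistent heterogeneity, the resulting error per episode does not vanish. Lobel and Parr (2024) determine the worst case of the simulation lemma of Kearns and Singh (2002). Their result concerns two given models and does not address what can be learned from data.

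Two further ideas come from outside RL. The MDP in Thm. 3.1 uses the soundness mechanism of the sum-check protocol (Lund et al., 1992). The main estimate in Thm. 4.1 follows the dyadic scheme used for almost multiplicative functionals in rough path theory (Lyons, 1998).

**Notation.** TV is the total variation distance, and $\mathbb F_q$ is the field with $q$ elements. The symbols $C$ and $O(\cdot)$ denote absolute constants unless stated otherwise. $\tilde O(\cdot)$ hides powers of logarithms of the problem size and the inverse accuracy.

## 2. From MDPs to MDPs with a Hidden Model

### 2.1 Markov Decision Process

An MDP has $S$ states, $A$ actions, a known reward $r(s,a)\in[0,1]$, an initial state $s_0$, a discount factor $\gamma\in(0,1)$ and a transition model $p$. We call $p(\cdot|s,a)$ a *row* and write $p_s$ for the rows at state $s$. Policies may be randomized and history-dependent unless stated otherwise. We put
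$$v^\pi_p=\mathbb E^\pi_p\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\Big],\qquad H=\frac1{1-\gamma},\qquad L_\gamma=\frac{\gamma}{(1-\gamma)^2}.$$

### 2.2 Episodes with External Uncertainty

Let $\mu$ be an unknown law over transition models. In episode $i$, a *learner* chooses a policy using everything it has seen so far. A model $p_i\sim\mu$ is drawn independently and kept hidden. The learner observes one trajectory of its policy in $p_i$, started at $s_0$. Our lower bounds allow infinite trajectories, and our upper bounds use finite ones.

The *out-of-sample value* of $\pi$ is $v^\pi_\mu=\mathbb E_{p\sim\mu}[v_p^\pi]$. We write $P^\pi_\mu$ for the corresponding trajectory law and $P^\pi_{\mu,T}$ for the law of the first $T$ transitions.

### 2.3 Wasserstein Distributionally Robust Markov Decision Process

Fix a nominal model $\bar p$ and the ground distance $\|p_s-\bar p_s\|=\max_a\mathrm{TV}(p(\cdot|s,a),\bar p(\cdot|s,a))$.

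**Definition 2.1.** The **Wasserstein ball** $\mathfrak M_\alpha(\bar p)$ consists of the laws $\mu$ such that $\mathbb E_\mu\|p_s-\bar p_s\|\le\alpha$ for every $s$. Its subset $\mathfrak M^\infty_\alpha(\bar p)$ consists of the laws under which $\|p_s-\bar p_s\|\le\alpha$ almost surely for every $s$.

Thus the marginal of $\mu$ at each state is within 1-Wasserstein distance $\alpha$ of a point mass. This is the statewise constraint of Derman and Mannor for a center with one atom. Unlike their definition, ours does not require independence across states, which an empirical distribution of whole models generally lacks. Our lower bounds use this dependence.

In this setting, the regularization bound is a form of the simulation lemma.

**Proposition 2.1.** For all $\mu\in\mathfrak M_\alpha(\bar p)$ and all $\pi$, we have $|v^\pi_\mu-v^\pi_{\bar p}|\le L_\gamma\alpha$.

Two guarantees therefore need no data at all. The regularized value $v^\pi_{\bar p}-L_\gamma\alpha$ is a lower certificate for every policy, and an optimal policy for $\bar p$ loses at most $2L_\gamma\alpha$ under $\mu$.

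### 2.4 Likelihood-Ratio Uncertainty

**Definition 2.2.** A law $\mu$ has **ratio diameter** at most $\alpha$ if $p(s'|s,a)\le(1+\alpha)p'(s'|s,a)$ for all $s,a,s'$ and all $p,p'$ in its support.

**Definition 2.3.** For $m\in[2,\infty)$, the set $\mathcal P^m_\alpha(\bar p)$ consists of the models $p$ that vanish wherever $\bar p$ does and satisfy, in every row,
$$\sum_{s':\,\bar p(s'|s,a)>0}\bar p(s'|s,a)\left|\frac{p(s'|s,a)}{\bar p(s'|s,a)}-1\right|^m\le\alpha^m .$$

The case $m=2$ is a $\chi^2$ ball. Neither definition restricts the number of models or the dependence between rows.

## 3. Tightness of Regularization over Wasserstein Balls

There is a natural reason to expect data to improve on Prop. 2.1. The model is drawn before any action is taken, so the first-order term vanishes when $v_\mu^\pi$ is expanded around the mean model $\mathbb E_\mu[p]$. On $\mathfrak M^\infty_\alpha(\bar p)$ with $\alpha H\ll1$, it would therefore be enough to learn the mean model. The next theorem shows that the improvement can nevertheless be out of reach.

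**Theorem 3.1 (Statistical Tightness).** Let $0<\eta\le1/8$, $H\ge4/\eta$ and $0<\alpha\le\eta/H$. There is an MDP with
$$A\le 2H/\alpha,\qquad S\le(2H/\alpha)^{\log_2H},$$
and a nominal model $\bar p$, such that the following holds for every learner that knows $\bar p$ and uses $n$ episodes with $n+1\le\eta\,2^{\eta H/2}$.

**(a) Policy optimization.** Let $\hat\pi$ be the learner's output. There are $\mu\in\mathfrak M^\infty_\alpha(\bar p)$ and a deterministic stationary policy $\pi$ with
$$v^\pi_\mu-\mathbb E\big[v^{\hat\pi}_\mu\big]\ge(1-5\eta)\,2L_\gamma\alpha .$$

**(b) Off-policy certificates.** Suppose that the learner outputs a number $\hat v^\pi$ for each deterministic stationary $\pi$. Suppose also that $\Pr(\hat v^\pi\le v^\pi_\mu)\ge1-\delta$ for each such $\pi$ and each $\mu\in\mathfrak M^\infty_\alpha(\bar p)$. Then, when all episodes are generated by $\bar p$ itself, there is such a $\pi$ with
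$$\Pr\big(\hat v^\pi\le v^\pi_{\bar p}-(1-5\eta)L_\gamma\alpha\big)\ge1-\delta-\eta .$$

For small $\eta$, ignoring the data is thus nearly minimax optimal on this MDP until the sample size is exponential in $H$. For fixed $\eta$ and $\alpha=\eta/H$, the required $n$ exceeds every quasi-polynomial function of $S$, $A$, $H$ and $1/\alpha$.

The obstruction is selection bias. A state of our MDP claims a value for a secret polynomial, and a false claim turns into a true one only through a rare transition. Most models forbid these transitions and alter the payoff of true claims. The remaining models allow them and leave the payoff unchanged. A learner that reaches a true claim by luck has therefore landed in a model where there is nothing to see.

## 4. Out-of-Sample Guarantees under Bounded Likelihood Ratios

The construction above multiplies rare transition probabilities by large factors. We now show that external uncertainty can be learned when this is excluded.

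### 4.1 Tests with Few Policy Switches

Fix a length $T$ and a reference model $\bar p$. In this subsection, models may depend on the time step, and Definition 2.3 applies at each step.

For a time $j$ and a state $s'$, let $\sigma_{j,s'}$ be a deterministic Markov policy that maximizes the probability of $s_j=s'$ under $\bar p$. Backward induction gives one such policy for all earlier times and states simultaneously.

**Definition 4.1.** A **test** $e$ consists of a partition of the steps $\{0,\dots,T-1\}$ into intervals $[i,j)$, a target state for the end time $j$ of each interval, and an action for each interval of length one. Its **order** is the number of intervals.

To run a test, play the given action on each interval of length one. On a longer interval $[i,j)$ with target $s'$, follow $\sigma_{j,s'}$. The test *succeeds* if all its targets are met. We write $\phi_p(e)$ for the success probability under $p$, and $\phi_\mu(e)=\mathbb E_\mu[\phi_p(e)]$.

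**Theorem 4.1 (Identification by Tests).** Let $T\ge2$ be a power of two, and let $m\ge2$, $\alpha>0$ and $\epsilon\in(0,1)$. Put
$$b=mS^{2/m}\alpha^2,\qquad k=\lceil2000\,bT\log_2T\rceil+\lceil\log_2(1/\epsilon)\rceil,\qquad K=2k\log_2T .$$
For any two laws $\mu,\nu$ supported on $\mathcal P^m_\alpha(\bar p)$,
$$\sup_\pi\mathrm{TV}\big(P^\pi_{\mu,T},P^\pi_{\nu,T}\big)\le\epsilon+(2ST)^K\max_{e\text{ of order}\le K}|\phi_\mu(e)-\phi_\nu(e)| .$$

### 4.2 Finite-Sample Guarantee

Thm. 4.1 suggests a data-driven ambiguity set: keep the laws that reproduce the observed success frequencies of the low-order tests. The distributionally robust value over this set is the certificate in the next theorem.

**Theorem 4.2 (Finite-Sample Guarantee).** Let $\epsilon,\delta\in(0,1)$ and $\iota=\ln(3SAH/\epsilon)$. In each case below, there is a learner that uses $n$ episodes of length $O(H\ln(2/\epsilon))$ and returns certificates such that, with probability at least $1-\delta$,
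$$v^\pi_\mu-\epsilon H\ \le\ \hat v^\pi\ \le\ v^\pi_\mu\qquad\text{for all policies }\pi .$$

**(a) Unknown nominal model.** If $\mu$ has ratio diameter at most a known $\alpha\in(0,1]$, then
$$n\le\exp\big(C(1+\alpha^2H)\,\iota^5\big)\ln(2/\delta).$$

**(b) Known nominal model.** If $\mu$ is supported on a known set $\mathcal P^m_\alpha(\bar p)$, then
$$n\le\exp\big(C(1+mS^{2/m}\alpha^2H)\,\iota^4\big)\ln(2/\delta).$$

On the same event, a maximizer of $\hat v^\pi$ is within $\epsilon H$ of the best history-dependent policy. The comparison includes policies that infer the hidden model during the episode. The range covered by a quasi-polynomial sample size is substantial, since changing transition probabilities by factors $1\pm H^{-1/2}$ can already change a value by a constant fraction of $H$.

The remaining results show that the form of these bounds is necessary.

**Theorem 4.3 (Optimality of the Exponent).** Let $\alpha\in(0,1]$ and $A\ge2$. Consider either of the following choices:

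1. $k=\lfloor\alpha^2H/(40\ln(4H))\rfloor\ge1$ and $\epsilon=1/16$;
2. any integer $1\le k\le H/2$ and $\epsilon=(\alpha/3)^k/8$.

There is an MDP with $A$ actions and at most $AH^2$ states with the following property. For every learner with $n+1\le A^k/2$, there are a law $\mu$ of ratio diameter at most $\alpha$ and a deterministic stationary $\pi$ such that $v^\pi_\mu-\mathbb E[v_\mu^{\hat\pi}]\ge\epsilon H$.

The first choice matches the exponent in Thm. 4.2(a) up to logarithmic factors. In the second, take $H=2k$ and $\alpha=H^{-1/2}$, and let $A$ grow. Since $k$ is arbitrary, no bound polynomial in $S,A,H,1/\epsilon$ exists, even when $\alpha^2H=1$.

**Corollary 4.1 (Finite Moments Do Not Suffice).** For every fixed $m\in[2,\infty)$ and every constant $c$, the sample size in Thm. 4.2(b) cannot be replaced by $\exp(c(1+\alpha^2H)\iota^{c})\ln(2/\delta)$.

## 5. Discussion

The ground metric of an ambiguity set has a statistical consequence. For small total variation balls, the regularizer can be the true price of external uncertainty at all subexponential sample sizes. Under a uniform bound on likelihood ratios, that price can be removed, and the logarithm of the required sample size is $1+\alpha^2H$ up to logarithmic factors.

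Several points remain open. The state space in Thm. 3.1 is quasi-polynomial in $H/\alpha$, and we do not know whether polynomial size suffices. We have not determined the exact logarithmic factors in Thm. 4.2. Its learner also chooses its own experiments and is not claimed to be computationally efficient.

---

## Appendix A. Preliminaries

Besides the Hoeffding and Chernoff bounds, we use two published results.

**Lemma A.1 (Rio, 2009).** Let $m\ge2$, and let $X,Y\in L^m$ be real random variables with $\mathbb E[Y|X]=0$. Then $\|X+Y\|_m^2\le\|X\|_m^2+(m-1)\|Y\|_m^2$.

**Lemma A.2 (Schwartz, 1980).** A nonzero polynomial over $\mathbb F_q$ of total degree at most $d$ vanishes at a uniformly random point with probability at most $d/q$.

Both lower bound proofs rely on the following observation.

**Lemma A.3.** Let $E$ be a set of trajectories. Suppose that, for every policy $\pi$, the laws $P^\pi_\mu$ and $P^\pi_\nu$ agree on all events disjoint from $E$. Then, for any learner, the probability that one of its $n$ trajectories lies in $E$ is the same under $\mu$ and $\nu$. This probability bounds the total variation distance between the two laws of the learner's output.

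*Proof.* Given the same past, the learner chooses its next policy in the same way under both laws. By induction over episodes, the two laws of the whole interaction agree on all events on which no trajectory lies in $E$. Their remaining masses are then equal, which gives both statements. ∎

*Proof of Proposition 2.1.* Fix $p$ and couple the trajectories under $p$ and $\bar p$. While the histories agree, use the same action and a maximal coupling of the next states. They first separate at transition $h$ with probability at most $\sum_sP^\pi_{\bar p}(s_h=s)\|p_s-\bar p_s\|$, whose mean under $\mu$ is at most $\alpha$. The expected rewards at time $t$ thus differ by at most $t\alpha$. Finally, $\sum_t\gamma^tt\alpha=L_\gamma\alpha$. ∎

## Appendix B. Tightness of Regularization over Wasserstein Balls

### B.1 Proof of Theorem 3.1

We construct a family of laws $\mu_f$, establish two claims about it, and then deduce both parts.

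**Parameters.** Put
$$x=\eta H\ge4,\qquad d=\lceil\log_2x\rceil,\qquad N=d\lfloor x/d\rfloor .$$
Then $2\le d\le x-1$, $\;x/2\le N\le x$ and $N/d\le2^d-1$. By Bertrand's postulate, choose a prime $q\in[H/\alpha,2H/\alpha]$. We have
$$(d+1)2^d\le2x^2\le H^2/\eta\le q.\tag{1}$$

Let $\mathcal F$ be the space of multilinear polynomials $f:\mathbb F_q^d\to\mathbb F_q$ with $f(0)=0$. Its dimension is $2^d-1$.

**The nominal model.** The actions are the elements of $\mathbb F_q$. The states are an absorbing state $\bot$ and the triples $(h,u,y)$ with $0\le h\le N$, $u\in\mathbb F_q^d$ and $y\in\mathbb F_q$. The initial state is $(0,0,0)$. Since $\eta\le1/8$,
$$S=(N+1)q^{d+1}+1\le q^{d+2}\le q^{\log_2H}.$$

For $h<N$, let $j=1+(h\bmod d)$. From $(h,u,y)$ under action $a$, the model $\bar p$ draws $t\in\mathbb F_q$ uniformly and moves to
$$\big(h+1,\ u',\ y+a(t-u_j)\big),$$
where $u'$ is $u$ with its $j$th coordinate replaced by $t$.

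The reward is $1$ on layer $h=N$ and $0$ elsewhere. A state on layer $N$ moves to $\bot$ with a probability that we call its *hazard*, and otherwise stays put. Under $\bar p$, all hazards equal $\alpha$. A state with hazard $\lambda$ has value
$$g(\lambda)=\frac1{1-\gamma+\gamma\lambda}.$$

**The laws $\mu_f$.** Fix two hazards $\lambda_0,\lambda_1\in[0,2\alpha]$. Let $p^0$ be $\bar p$ with all hazards changed to $\lambda_0$.

Given $f\in\mathcal F$, call $(h,u,y)$ *true* if $y=f(u)$, and *false* otherwise. Consider a row at a false state with $h<N$. Both $y+a(t-u_j)$ and $f(u')$ are affine functions of $t$, and they differ at $t=u_j$. Hence at most one of the $q$ outcomes is true. If there is one, call it the *entry* of the row.

To sample from $\mu_f$, draw independent Bernoulli variables $\xi_0,\dots,\xi_{N-1}$ with mean $1/H$. Then modify $p^0$ in two ways.

- In each row on layer $h$ that has an entry, give the entry probability $H\xi_h/q$. Divide the remaining mass equally among the other $q-1$ outcomes.
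- If all $\xi_h$ are zero, set the hazard of every true state on layer $N$ to $\lambda_1$.

The first modification moves a row by $|H\xi_h-1|/q\le\alpha$ in total variation, and leaves its mean unchanged. All hazards are within $\alpha$ of the nominal one. Thus $\mu_f\in\mathfrak M^\infty_\alpha(\bar p)$.

Let $E_f$ be the set of trajectories whose states at times $0,\dots,N$ are all true.

**Claim (i). For every policy $\pi$, the laws $P^\pi_{\mu_f}$ and $P^\pi_{p^0}$ agree on events disjoint from $E_f$, and**
$$v^\pi_{\mu_f}=\gamma^Ng(\lambda_0)+\gamma^{2N}\big(g(\lambda_1)-g(\lambda_0)\big)P^\pi_{\mu_f}(E_f).\tag{2}$$

*Proof.* The first $N$ transitions use one row from each layer. Rows on different layers below $N$ are independent, and their means are the rows of $p^0$. The first $N$ transitions therefore have the same law under $\mu_f$ and $p^0$.

Consider such a path with at least one false state. If it ends in a false state, its final hazard is $\lambda_0$. If it ends in a true state, it contains an entry. Then some $\xi_h$ equals one, and the final hazard is again $\lambda_0$. This proves the first statement.

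A path of true states uses only unmodified rows before layer $N$, so $E_f$ is independent of $\xi$. Given $E_f$, the final hazard is therefore $\lambda_1$ with probability $(1-1/H)^N=\gamma^N$, and $\lambda_0$ otherwise. Rewards start at time $N$, which gives (2). ∎

**Claim (ii). For every policy $\pi$, the average of $P^\pi_{p^0}(E_f)$ over $f\in\mathcal F$ is at most $2^{-N}$.**

*Proof.* Draw a trajectory from $P^\pi_{p^0}$ and, independently, a uniform $f\in\mathcal F$. For $1\le i\le N/d$, let $(id,U_i,Y_i)$ be the state at time $id$. Every coordinate is resampled once in each group of $d$ steps. Hence the points $U_i$ are independent and uniform, whatever the policy.

Let $\varrho_i$ be the rank of the evaluation functionals at $U_1,\dots,U_i$ on $\mathcal F$, with $\varrho_0=0$. The event $E_f$ requires $f(U_i)=Y_i$ for all $i$. Given the trajectory, this has probability at most $q^{-\varrho_{N/d}}$.

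Since $i-1<\dim\mathcal F$, some nonzero polynomial in $\mathcal F$ vanishes at $U_1,\dots,U_{i-1}$. By Lemma A.2, it is nonzero at $U_i$ with conditional probability at least $1-d/q$. In that case $\varrho_i=\varrho_{i-1}+1$. Using (1),
$$\mathbb E\big[q^{-\varrho_{N/d}}\big]\le\Big(\frac1q+\frac dq\Big)^{N/d}\le2^{-N}.\qquad∎$$

Now let $\pi_f$ play, at $(h,u,y)$ with $h<N$, the slope of $f$ at $u$ in coordinate $1+(h\bmod d)$. This policy is deterministic and stationary. It maps true states to true states, so $P^{\pi_f}_{\mu_f}(E_f)=1$. We also have
$$\gamma^{2N}\ge1-2\eta,\qquad(n+1)2^{-N}\le\eta .$$

**Part (a).** Take $\lambda_0=2\alpha$ and $\lambda_1=0$. Since $\alpha H\le\eta$,
$$g(0)-g(2\alpha)=\frac{2\gamma\alpha}{(1-\gamma)(1-\gamma+2\gamma\alpha)}\ge(1-2\eta)\,2L_\gamma\alpha .$$

Let the learner play $\hat\pi$ in one extra episode. Its interaction with $p^0$ does not depend on $f$. By Claim (ii) and a union bound, there is an $f$ for which, under $p^0$, one of the $n+1$ trajectories lies in $E_f$ with probability at most $\eta$.

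By Claim (i) and Lemma A.3, the same holds under $\mu_f$. In particular, $\mathbb E[P^{\hat\pi}_{\mu_f}(E_f)]\le\eta$. Equation (2) gives
$$v^{\pi_f}_{\mu_f}-\mathbb E\big[v^{\hat\pi}_{\mu_f}\big]\ge(1-2\eta)^2(1-\eta)\,2L_\gamma\alpha\ge(1-5\eta)\,2L_\gamma\alpha .$$

**Part (b).** Take $\lambda_0=\alpha$ and $\lambda_1=2\alpha$, so that $p^0=\bar p$. Now
$$g(\alpha)-g(2\alpha)\ge\frac{L_\gamma\alpha}{(1+\eta)(1+2\eta)}\ge(1-3\eta)L_\gamma\alpha .$$
By (2), every $f$ satisfies $v^{\pi_f}_{\mu_f}\le v^{\pi_f}_{\bar p}-(1-5\eta)L_\gamma\alpha$.

As in part (a), there is an $f$ for which the laws of the output under $\bar p$ and $\mu_f$ are within $\eta$ in total variation. The event $\{\hat v^{\pi_f}\le v^{\pi_f}_{\mu_f}\}$ has probability at least $1-\delta$ under $\mu_f$. It therefore has probability at least $1-\delta-\eta$ under $\bar p$. ∎

## Appendix C. Out-of-Sample Guarantees under Bounded Likelihood Ratios

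### C.1 Proof of Theorem 4.1

We approximate the likelihood ratio of a whole trajectory by a linear combination of success probabilities of low-order tests. The coefficients will not depend on $p$, so the approximation can be averaged over any law.

Fix $p\in\mathcal P^m_\alpha(\bar p)$. All paths below have positive transition probabilities under $\bar p$. For an interval $I=[i,j)$ and a path $(s_i,a_i,\dots,s_j)$, define
$$\Lambda_I=\prod_{h\in I}\frac{p_h(s_{h+1}|s_h,a_h)}{\bar p_h(s_{h+1}|s_h,a_h)} .$$

Let $R_{p,I}(s,s')$ be the probability under $p$ that $\sigma_{j,s'}$, started from $s$ at time $i$, is in $s'$ at time $j$. Put
$$G_I=\Lambda_I\quad\text{if }|I|=1,\qquad G_I=\frac{R_{p,I}(s_i,s_j)}{R_{\bar p,I}(s_i,s_j)}\quad\text{if }|I|>1 .$$
By the choice of $\sigma_{j,s'}$, every policy started from $s$ at time $i$ satisfies
$$P^\pi_{\bar p}(s_j=s')\le R_{\bar p,I}(s,s').\tag{3}$$

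For a complex function $X$ of the path on $I$, let
$$\|X\|=\sup\big(\mathbb E^\pi_{\bar p}|X|^2\big)^{1/2},$$
where the supremum is over all starting states at time $i$ and all policies. If $X$ and $Y$ depend on adjacent intervals, then
$$\|XY\|\le\|X\|\,\|Y\| .\tag{4}$$
Indeed, given the path on the first interval, the second is generated by some policy from the junction state.

**Claim (i). If $b|I|\le1$, then $\|\Lambda_I-1\|$ and $\|G_I-1\|$ are at most $\sqrt{2b|I|}$.**

*Proof.* Under $\bar p$ and any policy, the partial products $Z_h=\Lambda_{[i,i+h)}$ form a martingale with $Z_0=1$. Definition 2.3 gives $\|Z_{h+1}-Z_h\|_m\le\alpha\|Z_h\|_m$.

Put $c=1+(m-1)\alpha^2$. Lemma A.1 gives first $\|Z_h\|_m^2\le c^h$, and then
$$\|Z_{h+1}-1\|_m^2\le\|Z_h-1\|_m^2+(c-1)c^h .$$
Since $m\alpha^2|I|\le1$, summing yields
$$\|\Lambda_I-1\|_m^2\le c^{|I|}-1\le2m\alpha^2|I| .\tag{5}$$
This proves the bound for $\Lambda_I$, and for $G_I$ when $|I|=1$.

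For $|I|>1$, we have
$$R_{p,I}(s,s')-R_{\bar p,I}(s,s')=\mathbb E^{\sigma_{j,s'}}_{\bar p}\big[(\Lambda_I-1)\mathbf 1\{s_j=s'\}\big].$$
Hölder's inequality and (5) give $|G_I-1|^2\le2m\alpha^2|I|\,R_{\bar p,I}(s_i,s_j)^{-2/m}$.

Let $Q$ be the law of $s_j$ under $\bar p$, for any starting state and policy. By (3) and concavity,
$$\mathbb E^\pi_{\bar p}|G_I-1|^2\le2m\alpha^2|I|\sum_{s':Q(s')>0}Q(s')^{1-2/m}\le2m\alpha^2|I|\,S^{2/m}=2b|I| .\qquad∎$$

For dyadic intervals, define polynomials in a complex variable $z$. If $|I|=1$, let $F_I(z)=G_I$. If $I$ has halves $I'$ and $I''$, let
$$F_I(z)=F_{I'}(z)F_{I''}(z)+(1-z)\big(G_I-G_{I'}G_{I''}\big).\tag{6}$$
By induction, $F_I(0)=G_I$ and $F_I(1)=\Lambda_I$. For a partition $\mathcal Q$ into intervals, write $G_{\mathcal Q}=\prod_{I\in\mathcal Q}G_I$.

**Claim (ii). The coefficient of $z^j$ in $F_I$ is a linear combination of products $G_{\mathcal Q}$, over partitions of $I$ with at most $1+j\log_2|I|$ parts. The weights depend on neither $p$ nor the path. Their absolute values sum to at most the coefficient of $z^j$ in $(1+2z)^{|I|-1}$.**

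*Proof.* The cases $|I|=1$ and $j=0$ are immediate. For $j\ge1$, equation (6) gives
$$[z^j]F_I=\sum_{j'+j''=j}[z^{j'}]F_{I'}\,[z^{j''}]F_{I''}+\mathbf 1\{j=1\}\big(G_{I'}G_{I''}-G_I\big).$$
By induction, each partition has at most $2+j(\log_2|I|-1)\le1+j\log_2|I|$ parts. The sums of absolute weights are bounded, coefficient by coefficient, by $(1+2z)^{|I|-2}+2z$. This is in turn bounded by $(1+2z)^{|I|-1}$. ∎

**Claim (iii). If $b|I|\log_2T\le10^{-3}$ and $|z|=2$, then $\|F_I(z)\|\le2$.**

*Proof.* Put $D_I=\Lambda_I-G_I$ and $M_I=G_I+zD_I$. Using $\Lambda_I=\Lambda_{I'}\Lambda_{I''}$, we obtain
$$M_{I'}M_{I''}=z\Lambda_I+(1-z)G_{I'}G_{I''}+(z^2-z)D_{I'}D_{I''} .$$
Together with (6), this gives
$$F_I-M_I=\big(F_{I'}F_{I''}-M_{I'}M_{I''}\big)+(z^2-z)D_{I'}D_{I''} .\tag{7}$$
The last term is quadratic in the perturbation. This cancellation is the reason why the final exponent involves $\alpha^2T$ rather than $\alpha T$.

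Consider dyadic subintervals of the given interval that have length $2^j$. Let $w_j$ be the largest value of $\|F-M\|$ among them, and let $\varepsilon_j=\sqrt{2b\,2^j}$. Then $w_0=0$ and $\varepsilon_j\le0.045$.

By Claim (i), these intervals satisfy $\|D\|\le2\varepsilon_j$. Since $M=1+z(\Lambda-1)+(1-z)(G-1)$, they also satisfy $\|M\|\le1+5\varepsilon_j$. Equations (4) and (7) give
$$w_{j+1}\le2(1+5\varepsilon_j)w_j+w_j^2+24\varepsilon_j^2 ,$$
that is,
$$\frac{w_{j+1}}{2^{j+1}}\le\Big(1+5\varepsilon_j+\frac{w_j}2\Big)\frac{w_j}{2^j}+24b .\tag{8}$$

We show by induction that $w_j\le48\,bj2^j$. If this holds below $j$, then
$$\sum_{i<j}w_i\le48\,bj2^j\le0.048,\qquad\sum_{i<j}\varepsilon_i\le\frac{\varepsilon_j}{\sqrt2-1}\le0.11 .$$
Iterating (8) gives $w_j/2^j\le24\,bj\,e^{0.55+0.024}\le48\,bj$, which completes the induction. Finally, $\|F_I\|\le1+5\cdot0.045+0.048\le2$. ∎

**Truncation.** Let $\ell\le T$ be the largest power of two with $b\ell\log_2T\le10^{-3}$. If there is none, let $\ell=1$. Divide $[0,T)$ into $J=T/\ell$ blocks of length $\ell$. In either case, $J\le\lceil2000\,bT\log_2T\rceil$.

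Let $F$ be the product of the polynomials $F_I$ over these blocks, and put
$$\Lambda=\Lambda_{[0,T)}=F(1),\qquad\tilde\Lambda=\sum_{j\le k}[z^j]F .$$
If $\ell=1$, then $F$ is constant and $\tilde\Lambda=\Lambda$. Otherwise, Claim (iii) and (4) give $\|F(z)\|\le2^J$ on $|z|=2$. Cauchy's formula then gives $\|[z^j]F\|\le2^{J-j}$. In both cases,
$$\|\Lambda-\tilde\Lambda\|\le2^{J-k}\le\epsilon .\tag{9}$$

By Claim (ii), $\tilde\Lambda=\sum_{\mathcal Q}c_{\mathcal Q}G_{\mathcal Q}$, where each partition has at most $J+k\log_2T\le K$ parts. Moreover,
$$\sum_{\mathcal Q}|c_{\mathcal Q}|\le\sum_{j\le k}\binom Tj2^j\le(2T+1)^k\le(2T)^K .\tag{10}$$

**From products to tests.** A path $\tau$ from $s_0$ and a partition $\mathcal Q$ define a test $e(\tau,\mathcal Q)$. Its targets are the states of $\tau$ at the interval ends. Its actions are those of $\tau$ on the intervals of length one. By the Markov property,
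$$G_{\mathcal Q}(\tau)=\frac{\phi_p(e(\tau,\mathcal Q))}{\phi_{\bar p}(e(\tau,\mathcal Q))} .\tag{11}$$

The denominator has one factor per interval. Given the path before an interval, the reciprocal of its factor has expectation at most $S$ under $P^\pi_{\bar p}$. This follows from (3) for a longer interval, and is immediate for length one. Hence
$$\mathbb E^\pi_{\bar p}\big[1/\phi_{\bar p}(e(\tau,\mathcal Q))\big]\le S^K .\tag{12}$$

The density of $P^\pi_{\mu,T}$ with respect to the nominal trajectory law is $\mathbb E_{p\sim\mu}[\Lambda]$, and likewise for $\nu$. Combining (9)–(12),
$$2\,\mathrm{TV}\big(P^\pi_{\mu,T},P^\pi_{\nu,T}\big)=\mathbb E^\pi_{\bar p}\big|\mathbb E_\mu\Lambda-\mathbb E_\nu\Lambda\big|\le2\epsilon+(2T)^KS^K\max_e|\phi_\mu(e)-\phi_\nu(e)| ,$$
where the maximum is over tests of order at most $K$. ∎

### C.2 Proof of Theorem 4.2

Put $\epsilon_0=\epsilon/8$. Let $T$ be the smallest power of two with $T\ge H\ln(1/\epsilon_0)$. Then $T=O(H\iota)$ and $\log T=O(\iota)$. Let $v^\pi_{\mu,T}$ be the expected discounted reward of the first $T$ steps. Since $\gamma^T\le\epsilon_0$,
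$$0\le v^\pi_\mu-v^\pi_{\mu,T}\le\epsilon_0H .\tag{13}$$
We prove (b) first and then reduce (a) to it.

**Part (b).** Take $K$ from Thm. 4.1 with accuracy $\epsilon_0$, and put $\Delta=\epsilon_0(2ST)^{-K}/2$.

An interval of a test is specified by its end time, its target and possibly an action. There are therefore at most $(SAT)^K$ tests of order at most $K$. Run each of them $\lceil\Delta^{-2}\ln(4(SAT)^K/\delta)\rceil$ times, and let $\hat\phi(e)$ be its success frequency.

Let $\widehat{\mathfrak M}$ be the set of laws $\nu$ on $\mathcal P^m_\alpha(\bar p)$ with $|\phi_\nu(e)-\hat\phi(e)|\le\Delta$ for all these tests. Define
$$\hat v^\pi=\inf_{\nu\in\widehat{\mathfrak M}}v^\pi_{\nu,T},$$
with $\hat v^\pi=0$ if the set is empty.

By Hoeffding's inequality, $\mu\in\widehat{\mathfrak M}$ with probability at least $1-\delta/2$. On this event, Thm. 4.1 shows that $\mathrm{TV}(P^\pi_{\mu,T},P^\pi_{\nu,T})\le2\epsilon_0$ for all $\nu\in\widehat{\mathfrak M}$ and all $\pi$. Returns lie in $[0,H]$, so
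$$v^\pi_{\mu,T}-2\epsilon_0H\le\hat v^\pi\le v^\pi_{\mu,T}\qquad\text{for all }\pi .\tag{14}$$
Together with (13), this proves the guarantee.

Since $1/\epsilon_0\le2^K$, the number of episodes is at most $(2SAT)^{O(K)}\ln(2/\delta)$. The stated bound follows from $K=O((1+bH)\iota^3)$.

**Part (a).** We may assume $\alpha\ge T^{-1/2}$, since enlarging $\alpha$ to this value keeps $\alpha^2H\le1$. Set
$$\kappa=\frac{\epsilon_0}T,\qquad\zeta=\frac{\alpha\kappa}S,\qquad W=e^{9\alpha^2T},\qquad\theta=\frac1W\Big(\frac{\epsilon_0}{ST}\Big)^2 .$$

Add an absorbing state $\bot$ with zero reward. For each step $h<T$, we will choose a set of *kept* transitions $(s,a,s')$. The *censored* version $p^c_h$ of a model $p$ gives a kept transition probability $(1-\kappa)p(s'|s,a)$, and sends all other mass to $\bot$. The learner can simulate $p^c$ from a real episode by discarding the rest of the trajectory when needed.

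We construct the kept sets and a reference model $\bar p_h$ one step at a time, maintaining this invariant:

> For every $p$ in the support of $\mu$, each of $p^c_h$ and $\bar p_h$ is entrywise at most $1+3\alpha$ times the other.

Suppose that the invariant holds before step $h$. The one-step likelihood ratios in either direction have conditional mean one and deviate from one by at most $3\alpha$. The trajectory likelihood ratios therefore have second moment at most $W$. By the Cauchy–Schwarz inequality, every event $E$ determined by the first $h$ transitions satisfies
$$P^\pi_{\bar p}(E)^2/W\ \le\ P^\pi_{p^c}(E)\ \le\ \sqrt{W\,P^\pi_{\bar p}(E)} .\tag{15}$$

*Constructing step $h$.* Call $s$ *active* if $\sigma_{h,s}$ reaches it at time $h$ with probability at least $\theta$ under the reference steps already built. At $h=0$, only $s_0$ is active. At an inactive state, keep no transition and let $\bar p_h$ move to $\bot$.

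For each active $s$ and each $a$, repeat the following experiment $n_0$ times, where
$$n_0=\big\lceil CW\theta^{-2}(\alpha\zeta)^{-2}\ln(2TS^2A/\delta)\big\rceil .$$
Run $\sigma_{h,s}$ in the censored process. If it reaches $s$, play $a$ and record the real next state.

By (15), an experiment produces a record with probability at least $\theta^2/W$. Given their number, the records are independent with law
$$\tilde p=\mathbb E\big[p(\cdot|s,a)\mid s\text{ is reached}\big].$$
This law may be biased by selection. However, it is a mixture of rows from the support of $\mu$. It is therefore within a factor $1+\alpha$ of each of those rows, in both directions.

Let $\hat p$ be the empirical law of the records. For large enough $C$, the Chernoff and Hoeffding bounds give $\|\hat p-\tilde p\|_\infty\le\alpha\zeta/4$, except with probability $\delta/(2TSA)$. Keep $(s,a,s')$ exactly when $\hat p(s')\ge\zeta$, and let $\bar p_h(\cdot|s,a)$ be the censored version of $\hat p$.

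*Checking the invariant.* For a kept transition, $|\tilde p/\hat p-1|\le\alpha/4$. Hence both $p/\hat p$ and $\hat p/p$ are at most
$$\frac{1+\alpha}{1-\alpha/4}\le1+3\alpha .$$
A discarded transition at an active state has $\hat p<\zeta$ and $p\le3\zeta$. Both censored rows thus give $\bot$ a mass between $\kappa$ and $\kappa+3S\zeta=(1+3\alpha)\kappa$. At inactive states and at $\bot$, the two rows coincide.

By a union bound, the invariant holds at all steps with probability at least $1-\delta/2$. This stage uses at most
$$TSA\,n_0\le(2SAT/\epsilon)^{O(1)}e^{O(\alpha^2T)}\ln(2/\delta)$$
episodes.

*The cost of censoring.* By (15), any policy visits a given inactive pair $(h,s)$ in the censored process with probability at most $\sqrt{W\theta}=\epsilon_0/(ST)$. Each step from an active state is censored with probability at most $4\kappa$. The total probability of censoring is therefore at most $5\epsilon_0$. Let $\mu^c$ be the law of $p^c$. Since rewards are nonnegative,
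$$0\le v^\pi_{\mu,T}-v^\pi_{\mu^c,T}\le5\epsilon_0H .\tag{16}$$

*Conclusion.* By the invariant, $\mu^c$ is supported on $\mathcal P^m_{3\alpha}(\bar p)$ for every $m$. Take $m=2\ln(S+2)$, so that
$$b=m(S+1)^{2/m}(3\alpha)^2=O(\alpha^2\iota).$$
Apply the procedure of part (b) to $\mu^c$, using fresh episodes. Thm. 4.1 allows time-dependent models, so (14) holds for $\mu^c$ with probability at least $1-\delta/2$.

Equations (13), (14) and (16) give $v^\pi_\mu-8\epsilon_0H\le\hat v^\pi\le v^\pi_\mu$ for all $\pi$. The two stages together use at most $\exp(C(1+\alpha^2H)\iota^5)\ln(2/\delta)$ episodes. ∎

### C.3 Proof of Theorem 4.3

We use a parity construction in the spirit of Kwon et al. (2021) and Tian et al. (2021). Majority votes amplify the weak signals permitted by the ratio constraint.

Let $\beta=\alpha/3$, and let $\ell$ be odd with $k\ell\le H/2$. An episode starts with $k$ blocks of $\ell$ steps. The first action $a_j$ of block $j$ is stored in the state until the block ends. The other actions have no effect.

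Each step of block $j$ tosses a $\pm1$ coin with mean $\beta z_{j,a_j}$, where the signs $z_{j,a}\in\{\pm1\}$ specify the model. The state also records the time, the coin sum in the current block, and the product of the majorities of completed blocks.

The agent *wins* if the product of all $k$ majorities is $+1$. It then enters an absorbing state with reward $1$. Otherwise it enters one with reward $0$. All earlier rewards are zero.

This takes at most $2Ak\ell^2+2\le AH^2$ states. Every law on the signs has ratio diameter at most $\alpha$, because $(1+\beta)/(1-\beta)\le1+\alpha$. We let the learner and its policies see all coins, which can only help them.

Let $\mu_0$ make the signs independent and uniform. For an action sequence $w=(w_1,\dots,w_k)$, let $\mu_w$ have density $1+\prod_jz_{j,w_j}$ with respect to $\mu_0$.

Let $\psi_j$ be the posterior mean of $z_{j,a_j}$ under $\mu_0$, given the coins of block $j$. Unused signs have posterior mean zero, and the posterior is a product law. For every policy, therefore,
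$$\frac{dP^\pi_{\mu_w}}{dP^\pi_{\mu_0}}=1+\mathbf 1\{(a_1,\dots,a_k)=w\}\prod_{j=1}^k\psi_j .\tag{17}$$

Under $\mu_0$ and any policy, the $\psi_j$ are independent, identically distributed and symmetric. The sign of $\psi_j$ is the majority of block $j$. Let $\vartheta=\mathbb E|\psi_j|$, which is the correlation between that majority and $z_{j,a_j}$. By (17), the winning probability under $\mu_w$ is $1/2+g_w(\pi)$, where
$$g_w(\pi)=\mathbb E^\pi_{\mu_0}\Big[\mathbf 1\{(a_1,\dots,a_k)=w,\ \text{win}\}\prod_j|\psi_j|\Big]\ge0,\qquad\sum_wg_w(\pi)=\frac{\vartheta^k}2 .$$
The deterministic stationary policy that plays $w$ has $g_w=\vartheta^k/2$.

By (17) and Lemma A.3,
$$\mathbb E_{\mu_w}[g_w(\hat\pi)]\le\mathbb E_{\mu_0}[g_w(\hat\pi)]+\frac{\vartheta^k}2\Pr\nolimits_{\mu_0}(\text{some episode plays }w).$$
The right-hand sides sum over $w$ to at most $(n+1)\vartheta^k/2$. If $n+1\le A^k/2$, some $w$ therefore has $\mathbb E_{\mu_w}[g_w(\hat\pi)]\le\vartheta^k/4$. Since $\gamma^{k\ell}\ge1/2$, the expected loss under this $\mu_w$ is at least $H\vartheta^k/8$.

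For choice 2, take $\ell=1$, so that $\vartheta=\alpha/3$.

For choice 1, let $\ell$ be the smallest odd integer at least $18\alpha^{-2}\ln(4H)$. Then $\ell\le20\alpha^{-2}\ln(4H)$, so $k\ell\le H/2$. Hoeffding's inequality gives
$$\vartheta\ge1-2e^{-\beta^2\ell/2}\ge1-\frac1{2H}.$$
Hence $\vartheta^k\ge1/2$, and the loss is at least $H/16$. ∎

### C.4 Proof of Corollary 4.1

Apply the construction for Thm. 3.1(a) with $\eta=1/10$, $H\ge40$ and total variation radius $\alpha_0=H^{1-2m}$. Then $q\ge H^{2m}$.

In a row with an entry, the $L^m(\bar p)$ norm of $p/\bar p-1$ is at most
$$Hq^{-1/m}+\frac H{q-1}\le\frac2H .$$
On layer $N$, it is at most $\alpha_0^{1/m}+\alpha_0/(1-\alpha_0)\le2/H$. All other rows are nominal. Every $\mu_f$ is thus supported on $\mathcal P^m_{2/H}(\bar p)$.

Take $\epsilon=\delta=\gamma\alpha_0H/4$, so that $\iota=O(m\log^2H)$. For fixed $m$ and $c$, the proposed sample size at radius $2/H$ is exponential in a power of $\log H$. For large $H$, it satisfies $n+1\le\eta2^{\eta H/2}$.

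Maximizing the resulting certificates would give expected loss at most $(\epsilon+\delta)H=L_\gamma\alpha_0/2$ under every $\mu_f$. The proof of Thm. 3.1(a) gives loss at least $L_\gamma\alpha_0$ under some $\mu_f$, a contradiction. ∎
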